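# A BRANCH AND BOUND METHOD FOR REVERSED GEOMETRIC PROGRAMMING WITH SMOOTHED POLYNOMIAL TIME AT BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A reversed geometric program asks for the minimum of a posynomial under posynomial inequalities of both directions. The "less than" (prototype) constraints are convex in the logarithms of the variables, while the "larger than" (reversed) constraints in general are not. Every signomial program can be put in this form [9]. For programs with bounded variables, the main theorem of Gochet and Smeers [11, Theorem 3] states that every accumulation point of their strict branch and bound algorithm is a global optimum. It gives no bound on the work, and the iterates need not be feasible.

We give a different branch and bound method with the same convergence property, and we bound its running time. Let the objective be multiplied by a random monomial close to one, and let the right-hand sides be moved by a single random number, both perturbations being of size $\sigma$. With probability at least $1-\delta$, the method either proves the perturbed program infeasible or finds an exactly feasible point within a factor $e^\varepsilon$ of its optimum, in

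$$\left(\frac{n\Lambda}{\sigma\delta}\right)^{O(w)}\left(S+\log\frac1\varepsilon\right)^{O(1)}$$

bit operations. Here $S$ is the length of the rational data, $n$ counts terms and variables, and $\Lambda$ bounds the range of the logarithm of a term. The number $w$ is the width of a given arrangement of the terms on a tree (section II). It is bounded for programs of bounded treewidth, however many variables and reversed constraints they have. It is also bounded for programs with a bounded number of reversed terms, whatever their prototype part. Without the perturbation the problem is NP-hard already for $w=1$ and $\Lambda\le6$.

Convergent global methods for signomial programs have been developed further since [11], for instance in [14] and [5]. Three lines of work give quantitative results close to ours.

- The analysis of the cluster problem [20], [12] shows that second-order relaxations can keep the number of boxes per level independent of the tolerance. It assumes a nondegenerate optimum, and its bounds are in general exponential in the number of variables.
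- Bienstock and Muñoz [3] treat polynomial programs of bounded treewidth in any dimension. Their bound is polynomial in $1/\varepsilon$ rather than $\log(1/\varepsilon)$, and their solutions are approximately feasible.
- Smoothed analysis [18] gives polynomial bounds for quasi-concave minimization of fixed rank over a class of polytopes [13], and for binary programs with pseudopolynomial algorithms [2]. See [7] for convex functions. We use "smoothed polynomial" in the high-probability sense of [2].

We know of no earlier bound for reversed programs of bounded treewidth that is polynomial in both the dimension and $\log(1/\varepsilon)$.

Several ingredients are borrowed: secant relaxations [10], range reduction [16], coarse-to-fine dynamic programming [15], a width defined by ranks [8], and barycentric spanners [1]. Lemma 5 is a quantitative form of the generic regularity known from [6] and [19]. The step that joins them is Lemma 3. Matching partial solutions on an ordinary grid of mesh $h$ makes errors of order $h$, which spoils the order $h^2$ of the relaxations. We match them on cells adapted to the current relaxation and remove the mismatch exactly by convex combinations.

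## II. TRANSFORMATION OF A REVERSED PROGRAM

Let $g_k(t)=\sum_{i\in[k]}u_i(t)$ for $k=0,\dots,r+p$, with terms $u_i(t)=c_i\prod_{j=1}^m t_j^{a_{ij}}$ and $c_i>0$. As in [11], bounds $0<L_j<U_j$ on the variables are assumed. Put

$$x_j=\frac{\log(t_j/L_j)}{\log(U_j/L_j)},\qquad j=1,\dots,m .$$

For $\gamma_1,\dots,\gamma_m,b\in[-\frac12,\frac12]$ consider

**Program R$(\gamma,b)$:** minimize $g_0(t)\exp\big(\sum_j\gamma_jx_j\big)$ subject to

$$g_k(t)\ge1-b\quad(k=1,\dots,r),\qquad g_k(t)\le1+b\quad(k=r+1,\dots,r+p),\qquad L\le t\le U .$$

The unperturbed program is R$(0,0)$. Let $n$ be the number of terms plus $m+1$. Let $\Lambda$ be the least positive integer with $\sum_j|a_{ij}|\log(U_j/L_j)\le\Lambda$ for all $i$.

**Definition:** A *layout* is a tree of maximum degree at most three, with every term and every variable placed at one of its nodes. The exponent vector of a variable is the corresponding unit vector. The layout has *width at most $w$* if:

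(a) at each node, the exponent vectors of the terms of reversed constraints span a space of dimension at most $w$;

(b) for each edge, the spans of the exponent vectors on its two sides intersect in dimension at most $w$;

(c) for each edge, at most $w$ of the posynomials have terms on both sides.

A layout of width at most $w$, with $1\le w\le n$, is part of the input. Every program has one, since a single node will do with $w=m$. By deleting empty leaves and suppressing empty nodes of degree two we may assume that there are at most $2n$ nodes. One node is taken as the root.

Whenever running time is discussed, the numbers $c_i$, $a_{ij}$, $\log L_j$, $\log U_j$ are rational, and $S$ is their total binary length together with that of the layout. The tolerance is a power of $\frac12$, the digits of $\gamma$ and $b$ are read as needed, and a point is reported by its rational coordinates $x_j$. We use the facts that the vertices of a rational polytope have polynomial length and that an optimal vertex of a linear program over it can be found in polynomial time [17]. For statements about convergence alone the data may be real, with exact arithmetic.

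We first make the objective linear. Take an integer $G$ with $|G-\log g_0(L)|\le1$. Introduce $x_0\in[0,1]$ and $t_0$ by

$$\log t_0=G-\Lambda-2+(2\Lambda+4)x_0,$$

and add the prototype constraint $g_0/t_0\le1+b$, with index $k=0$. From now on its terms are the $u_i$, $i\in[0]$. The value $t_0=g_0(t)/(1+b)$ is always in the permitted range. With $x=(x_0,\dots,x_m)$, every term has the form

$$u_i=\exp(\beta_i+7\Lambda\,\alpha_i\cdot x),\qquad\|\alpha_i\|_1\le1 .$$

Next we bound the curvature. Let $\varphi(s)=e^s$ for $s\le1$ and $\varphi(s)=es$ for $s\ge1$. Put

$$F_k=1-\sum_{i\in[k]}\varphi(\log u_i)\quad\text{(reversed)},\qquad F_k=\sum_{i\in[k]}\varphi(\log u_i)-1\quad\text{(prototype)}.$$

If $\varphi$ alters a term, then both the original and the altered sum exceed 2. Constraint $k$ is therefore equivalent to $F_k\le b$. With $F=\max_kF_k$ we obtain

**Program (P):** minimize $f(x)=(2\Lambda+4)x_0+\sum_{j\ge1}\gamma_jx_j$ subject to $F(x)\le b$, $x\in[0,1]^{m+1}$.

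Denote its value by $v$. At a feasible point, the logarithm of the objective of R$(\gamma,b)$ is at most $f(x)$ plus a fixed constant, with equality for the least admissible $x_0$. So a feasible $x$ with $f(x)\le v+\varepsilon$ gives a feasible point of R$(\gamma,b)$ within a factor $e^\varepsilon$ of the optimum. We call it an *$\varepsilon$-solution*.

The functions $F_k-b$ and $f$ will be called *rows*, the row $f$ having the index $*$. Absorb the constant of each row into one of its summands. The rows then consist of $n$ summands $\psi_i(\alpha_i\cdot x)$ in all, where the $\alpha_i$ of the row $f$ are the unit vectors. The summands of reversed constraints are concave, and all others are convex. Put

$$H=150\Lambda^2,\qquad B=2\Lambda+4+m .$$

Each $\psi_i'$ is $H$-Lipschitz, because $49e<150$. On the cube, $|f|\le B$ and $f$ is $B$-Lipschitz in the maximum norm $\|\cdot\|$. Each summand is placed at the node of its term or variable, and that of $x_0$ at the root.

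## III. LOCAL APPROXIMATION OF THE REVERSED CONSTRAINTS

We give each summand two coordinates $s_i,z_i$, placed at its node. Each row gets a coordinate $Z_k$, placed with one of its summands, and $Z_*$ is placed at the root. Let $\mathcal L$ be the linear space of all $y=(s,z,Z)$ such that

$$s_i=\alpha_i\cdot x\ \text{ for some }x\text{ and all }i,\qquad Z_k=\sum_{i\text{ in row }k}z_i\ \text{ for all rows}.$$

The point $x$ is determined by $y$, since its coordinates occur among the $s_i$. For an edge $e$, call the side away from the root the lower side. Let $y|_e$ be obtained from $y$ by setting the coordinates on the upper side to zero. Put $D=2w+2$.

**Lemma 1:** For every edge $e$ there is a linear map $\pi_e:\mathcal L\to\mathbb R^D$ such that $\pi_e(y)=0$ implies $y|_e\in\mathcal L$.

**Proof:** Let $V$ and $V'$ be the spans of the $\alpha_i$ on the lower and upper side. The introduction of $x_0$ raised each of their dimensions by at most one, and that of their sum by exactly one. Hence $\dim(V\cap V')\le w+1$. At most $w+1$ rows have coordinates on both sides.

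Let $\pi_e(y)$ list the numbers $\alpha\cdot x$, for $\alpha$ in a basis of $V\cap V'$, and the values of $Z_k-\sum_iz_i$ at $y|_e$, for the rows just mentioned. Suppose that all these vanish. Then $y|_e$ satisfies every row equation. The functional $\alpha\mapsto\alpha\cdot x$ on $V$ and the zero functional on $V'$ agree on $V\cap V'$, so they have a common extension $\alpha\mapsto\alpha\cdot x'$. The $s$-coordinates of $y|_e$ are the numbers $\alpha_i\cdot x'$. Q.E.D.

The next lemma uses the barycentric spanner construction of [1]. The number of cells does not depend on the shape of the polytope.

**Lemma 2:** Let $P$ be a nonempty polytope, $\pi$ a linear map with $\dim\pi(P)\le D$, and $1/\tau$ a positive integer. Then $P$ can be cut into at most $(2D/\tau)^D$ polytopes, called cells, such that

$$\pi(y-y')\in\tau\,\pi(P-P)\quad\text{whenever $y,y'$ lie in the same cell.}$$

For rational data, each cell is described in time polynomial in the length of the data and $\log(1/\tau)$.

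**Proof:** The set $C=\pi(P-P)$ is convex and symmetric. Let $d\le D$ be its dimension. If $d=0$, one cell suffices. Otherwise choose successively linear forms $\lambda_1,\dots,\lambda_d$ and vectors $v_1,\dots,v_d\in C$ such that $\lambda_l$ vanishes at $v_1,\dots,v_{l-1}$ and $\max_C\lambda_l=\lambda_l(v_l)=1$. The determinant of $(\lambda_l(v_i))$ is 1. For any $d$ vectors of $C$ it is at most $d!$ in absolute value.

As long as some vector of $C$ has a coordinate larger than 2 in absolute value in the basis $(v_i)$, exchange it for the corresponding basis vector. Each exchange at least doubles the absolute determinant, so there are at most $\log_2d!$ of them. At the end, each coordinate varies by at most 2 over $\pi(P)$, taking any point of $\pi(P)$ as origin. Cut each of these ranges into $2D/\tau$ equal parts. For $y,y'$ in one cell, $\pi(y-y')$ is a combination of the $v_i$ whose coefficients have absolute sum at most $\tau$. It therefore lies in $\tau C$.

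Every search above amounts to polynomially many linear programs over $P$. All $v_i$ can be taken to be images of differences of vertices of $P$, so their lengths stay polynomial. Q.E.D.

Now suppose that the following are given:

- a mesh $h>0$ and an integer $K\ge2$;
- intervals $I_i\subseteq[-1,1]$ of length at most $Kh$ with endpoints in $h\mathbb Z$, those of the row $f$ lying in $[0,1]$;
- a bound $\bar\mu$ and a margin $\zeta\ge0$.

Put

$$\eta=2nHh^2,\qquad\theta=\frac1{2K^2}\le\frac18,\qquad\tau=\frac1{4nK^2}.$$

For a concave summand and an interval of length at most $\rho$, the secant gives an affine function $\ell$ with

$$\psi_i-H\rho^2\le\ell\le\psi_i\quad\text{on that interval}.\tag{1}$$

Let $\ell_i$ be this function for $I_i$ and $\rho=Kh$. For a convex summand, the tangents at the grid points of $I_i$ give a maximum $\ell_i$ of at most $K+1$ affine functions with

$$\psi_i-Hh^2\le\ell_i\le\psi_i\quad\text{on }I_i.\tag{2}$$

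Exact secants and tangents use only one eighth of the allowed error. The coefficients can therefore be taken rational, and computed in time polynomial in $S$ and $\log(1/h)$.

Let $P$ be the set of $y\in\mathcal L$ satisfying

$$s_i\in I_i,\qquad z_i\ge\ell_i(s_i),\qquad Z_k\le-\zeta\quad(k\ne*),\qquad Z_*\le\bar\mu.\tag{3}$$

It is a polytope, since the $z_i$ are bounded below and their row sums above. Each condition in (3) involves coordinates of only one node.

Apply Lemma 2 to $P$ once for each edge $e$, with the map $\pi_e$. Apply it also once for each node $\nu$, with the map listing the $s_i$ of the concave summands at $\nu$. This map has rank at most $w$ on $\mathcal L$. On a cell of $\nu$, each such $s_i$ ranges over an interval of length at most $\tau Kh\le h$.

A *subprogram at $\nu$* is formed by intersecting one cell of $\nu$ with one cell of each edge at $\nu$. For each concave summand at $\nu$ we add the inequality $z_i\ge\ell(s_i)$, where $\ell$ satisfies (1) with $\rho=h$ on the range of $s_i$ in the cell of $\nu$. There are at most

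$$(8DnK^2)^{4D}\tag{4}$$

subprograms at each node.

A *selection* consists of one nonempty subprogram at every node, such that the two ends of each edge use the same cell of that edge. Its *value* is the minimum of $Z_*$ over its subprogram at the root. If $P$ is empty there is no selection.

**Lemma 3:**

(a) Suppose that $\alpha_i\cdot x\in I_i$ for all $i$, that $F(x)\le b-\zeta$ and that $f(x)\le\bar\mu$. Then the point of $\mathcal L$ with $s_i=\alpha_i\cdot x$ and $z_i=\psi_i(s_i)$ lies in every subprogram of some selection. This selection has value at most $f(x)$.

(b) Conversely, let $y_\nu$ be arbitrary points of the subprograms of a selection. By linear programming one can construct a point $x$ of the cube with $\alpha_i\cdot x\in I_i$ for all $i$ and

$$F(x)\le b-\zeta+\eta,\tag{5}$$

$$f(x)\le(1-\theta)Z_*(y_{\rm root})+\theta\bar\mu+\eta,\tag{6}$$

$$|\alpha_i\cdot x-s_i(y_\nu)|\le h\quad\text{for every node $\nu$ and every summand $i$ at }\nu.\tag{7}$$

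**Proof:** In (a) the point lies in $P$, because each $\ell_i$ is a minorant. Choose for every edge and every node a cell containing it. The added inequalities hold for the same reason.

For (b), let $e$ have lower end $\nu$ and upper end $\nu'$. By Lemma 2 there are $y_e^+,y_e^-\in P$ with

$$\pi_e(y_\nu-y_{\nu'})=\tau\,\pi_e(y_e^+-y_e^-).$$

Add $\tau y_e^-$ to the point of every node on the lower side of $e$, and $\tau y_e^+$ to the point of every node on the upper side. The difference across $e$ now lies in the kernel of $\pi_e$. The difference across any other edge is unchanged, since both its ends received the same vector.

Do this for all $E\le2n$ edges and divide by $1+E\tau$. We obtain points

$$\hat y_\nu=(1-\theta')y_\nu+\theta'y'_\nu\in P,\qquad y'_\nu\in P,\qquad\theta'=\frac{E\tau}{1+E\tau}\le\theta,$$

with $\pi_e(\hat y_\nu-\hat y_{\nu'})=0$ for every edge. By Lemma 1,

$$y=\hat y_{\rm root}+\sum_{e=(\nu,\nu')}(\hat y_\nu-\hat y_{\nu'})|_e$$

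belongs to $\mathcal L$. In the coordinates placed at a node $\nu$, the sum telescopes along the path from the root, so $y$ agrees there with $\hat y_\nu$. Each condition in (3) involves only one node, and hence $y\in P$. Let $x$ be the point determined by $y$.

For a summand $i$ at $\nu$ we have $|s_i(y)-s_i(y_\nu)|\le\theta Kh\le h$, which is (7). We claim that

$$\psi_i(s_i(y))\le z_i(y)+2Hh^2.\tag{8}$$

For a convex summand this follows from (2). For a concave one, let $T\ge\psi_i$ be the tangent at $s_i(y_\nu)$, and consider the affine function $T(s_i)-z_i$. At $y_\nu$ it is at most $Hh^2$, by the inequality added in the subprogram. At $y'_\nu$ it is at most $\frac12HK^2h^2+HK^2h^2$, by Taylor's formula and (1). At $y$ it is therefore at most

$$Hh^2+\tfrac32\theta HK^2h^2\le2Hh^2 .$$

This proves (8). Summing, each row takes at $x$ a value at most $Z_k(y)+\eta$. This gives (5). It also gives (6), because $Z_*\le\bar\mu$ on $P$ and $\theta'\le\theta$. Q.E.D.

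**Remark 1:** Selections need not be enumerated. Going from the leaves to the root, discard every subprogram that is empty or that, for some child node, shares its edge cell with no remaining subprogram of that child. Going back to the leaves, discard those that match no remaining subprogram of the parent. Since the layout is a tree, the survivors are exactly the subprograms that belong to a selection. A selection of least value is read off from the root.

## IV. THE ALGORITHM

As in the strict algorithm of [11], one subdivision is shared by many subprograms. The mesh is halved at each iteration, and the bounds remove the parts of the intervals that cannot contain an optimum. A tolerance $\varepsilon\ge0$ is given.

**Initiation Step:** Put $I_i=[0,1]$ for the summands of $f$ and $I_i=[-1,1]$ for the others. Put $\bar\mu_0=B$. There is no incumbent.

**Iteration $q=1,2,\dots$** Put $h=2^{-q}$ and $\eta=\eta_q=2nH4^{-q}$. Let $K=K_q$ be the least integer $K\ge2$ such that all intervals have length at most $Kh$.

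(i) Form the subprograms with $\zeta=\eta$ and $\bar\mu=\bar\mu_{q-1}$. If there is no selection, put $\bar\mu_q=\bar\mu_{q-1}$ and go to (iii).

(ii) Apply Lemma 3(b) to a selection of least value, with $y_{\rm root}$ attaining that value. The resulting point is feasible by (5). Round the right side of (6) up to a multiple of $\eta$, and let $\bar\mu_q$ be the smaller of this number and $\bar\mu_{q-1}$. The point becomes the incumbent if there was none or if $\bar\mu_q<\bar\mu_{q-1}$.

(iii) Form the subprograms with $\zeta=0$ and $\bar\mu=\bar\mu_q$. If there is no selection, declare the program infeasible (STOP). Otherwise let $\mu_q$ be the least value of a selection, and construct a point $x^q$ from that selection as in (ii).

(iv) If there is an incumbent and $\bar\mu_q-\mu_q\le\varepsilon$, return the incumbent (STOP).

(v) For each summand $i$, consider the subprograms of step (iii) at its node that belong to a selection. Replace $I_i$ by the smallest interval with endpoints in $h\mathbb Z$ containing all values of $s_i$ on them.

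**Remark 2:** Every optimization in the algorithm is a linear program. Apart from the incumbent, only the intervals and $\bar\mu_q$ pass to the next iteration, and these are rounded. So the lengths of the numbers do not compound. By (4), Lemma 2 and Remark 1, iteration $q$ takes

$$(nK_q)^{O(w)}(S+q)^{O(1)}\tag{9}$$

bit operations, with absolute constants in the exponents.

## V. CONVERGENCE AND RUNNING TIME

The first theorem needs neither a perturbation nor a regularity condition.

**Theorem 1:** For all $\gamma$ and $b$, if the algorithm stops, it returns an $\varepsilon$-solution or correctly declares infeasibility. If it does not stop, then (P) is feasible, $\mu_q\to v$, and every accumulation point of $\{x^q\}$ is optimal.

**Proof:** The incumbent is feasible and has $f\le\bar\mu_q$. If (P) is feasible, then $\bar\mu_q\ge v$ throughout. By induction, Lemma 3(a) and step (v) show that after iteration $q$

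$$\text{every feasible $x$ with }f(x)\le\bar\mu_q\text{ has }\alpha_i\cdot x\in I_i\text{ for all }i.\tag{10}$$

For a feasible program, step (iii) therefore always finds a selection, and $\mu_q\le v$. This justifies both stopping rules.

Suppose that the algorithm does not stop. By (5), $F(x^q)\le b+\eta_q$, so the accumulation points of $\{x^q\}$ are feasible. Let $\tilde x$ be the point determined by $y_{\rm root}$ in step (iii). The summands of $f$ are convex, so (2) gives $f(\tilde x)\le\mu_q+\eta$. In particular $\mu_q\ge-B-\eta$. From $\|x^q-\tilde x\|\le Kh$ and from (6) we obtain, respectively,

$$f(x^q)\le\mu_q+\eta+BKh,\qquad f(x^q)\le\mu_q+2\eta+BK^{-2}.$$

Since $\min(Kh,K^{-2})\le h^{2/3}$,

$$f(x^q)-2\eta_q-B\,2^{-2q/3}\le\mu_q\le v .$$

Every accumulation point is thus optimal. By compactness $f(x^q)\to v$, and hence $\mu_q\to v$. Q.E.D.

In view of (9), the running time depends on keeping $K_q$ bounded. For $\kappa\ge1$ we call (P) *$\kappa$-regular* in either of two cases. The first is that $F>b+1/\kappa$ on the whole cube. The second is that (P) has an optimum $x^*$ and satisfies

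**(C1)** $\|x-x^*\|^2\le\kappa\,[f(x)-v+\kappa(F(x)-b)^+]$ for all $x$ in the cube;

**(C2)** for $0\le\zeta\le1/\kappa$, some $x$ in the cube has $F(x)\le b-\zeta$ and $f(x)\le v+\kappa\zeta$.

**Theorem 2:** If (P) is $\kappa$-regular, then $K_q\le11\kappa\sqrt{nHB}$ at every iteration. For $0<\varepsilon<1$ the algorithm stops, at the latest, at the first $q$ with $4B\kappa\eta_q\le\varepsilon$. In the feasible case,

$$\|x^q-x^*\|\le\kappa\sqrt{6nHB}\;2^{-q}.$$

**Proof:** In the infeasible case, (5) shows that step (iii) finds no selection once $\eta_q\le1/\kappa$. Every iteration performed thus has $\eta_{q-1}>1/\kappa$, and so $K_q\le2^{q+1}\le4\sqrt{2nH\kappa}$.

In the feasible case put $M=2B\kappa$, and note that $\kappa+2\le M/2$. We first prove by induction that

$$\bar\mu_q-v\le M\eta_q.\tag{11}$$

If $\eta_q>1/\kappa$, which includes $q=0$, this follows from $\bar\mu_q-v\le2B$. Otherwise let $x$ be given by (C2) with $\zeta=\eta_q$. If $f(x)>\bar\mu_{q-1}$, then $\bar\mu_q-v\le\kappa\eta_q$. If $f(x)\le\bar\mu_{q-1}$, then by (10) and Lemma 3(a) step (i) finds a selection of value at most $v+\kappa\eta_q$. Step (ii) then gives

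$$\bar\mu_q-v\le(\kappa+2)\eta_q+\tfrac18M\eta_{q-1}\le M\eta_q .$$

This proves (11). In both subcases there is an incumbent after step (ii), in the first because $\bar\mu_{q-1}<B$.

Next take any point $y_\nu$ of a subprogram that belongs to a selection in step (iii). Choose points in the other subprograms of that selection and apply Lemma 3(b). The resulting $x$ has $F(x)\le b+\eta$ and $f(x)\le\bar\mu_q+\eta$. By (C1) and (11),

$$\|x-x^*\|^2\le\kappa(M+1+\kappa)\eta\le6nHB\kappa^2h^2 .$$

This includes the stated bound for $x^q$. By (7) and $\|\alpha_i\|_1\le1$, each $s_i(y_\nu)$ with $i$ at $\nu$ is within $(\kappa\sqrt{6nHB}+1)h$ of $\alpha_i\cdot x^*$. After the rounding in step (v) and the halving of the mesh,

$$K_{q+1}\le4\kappa\sqrt{6nHB}+8\le11\kappa\sqrt{nHB}.$$

The bound also holds for $K_1=4$.

Finally, (C1) and (5) give $f(x^q)\ge v-\kappa\eta$. Together with (6) and (11) this yields

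$$(1-\theta)(v-\mu_q)\le\theta M\eta+(\kappa+1)\eta\le\tfrac58M\eta .$$

Hence $\bar\mu_q-\mu_q\le2M\eta_q=4B\kappa\eta_q$. Once the right side is at most $\varepsilon$ we also have $\eta_q\le1/\kappa$, so an incumbent exists and the algorithm stops. Q.E.D.

It remains to show that $\kappa$ is likely to be polynomial in the dimension. Only one-dimensional estimates are needed. They come from the Hardy–Littlewood maximal inequality in the following form.

**Lemma 4:** Let $W:\mathbb R\to\mathbb R$ be monotone with $\sup W-\inf W\le A$, and let $\lambda>0$. For all $s_0$ outside a set of measure at most $2A/\lambda$,

$$|W(s)-W(s_0)|\le\lambda|s-s_0|\quad\text{for all }s.$$

**Proof:** An exceptional $s_0$ lies in an open interval whose measure under $|dW|$ exceeds $\lambda$ times its length. Any compact subset of the union of these intervals is covered by finitely many of them, with no point covered more than twice. Its measure is therefore at most $2A/\lambda$. Q.E.D.

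**Lemma 5:** Let $\gamma_1,\dots,\gamma_m,b$ be independent random variables in $[-\frac12,\frac12]$ with densities at most $1/\sigma$, and let $0<\delta<1$. With probability at least $1-\delta$, program (P) is $\kappa$-regular for $\kappa=24m^2B/(\sigma\delta)$.

**Proof:** Put $\lambda=12B/(\sigma\delta)$, so that $\kappa=2m^2\lambda$. The inequality of Lemma 4 need only be tested at rational $s$, so the events below are measurable.

First fix $\gamma$. Let $W(s)$ be the minimum of $f$ over the points of the cube with $F\le s$, and let $W(s)=B+1$ if there is no such point. This function is monotone, takes values in $[-B,B+1]$, and does not depend on $b$. By Lemma 4, except with probability $6B/(\sigma\lambda)=\delta/2$,

$$|W(s)-W(b)|\le\lambda|s-b|\quad\text{for all }s.\tag{12}$$

Next put $\Psi(x)=f(x)+\lambda(F(x)-b)^+$. Fix $b$ and all components of $\gamma$ except $\gamma_j$. Let $\Phi(\gamma_j)$ be the minimum of $\Psi$ over the cube. As a function on $\mathbb R$, $\Phi$ is concave with slopes in $[0,1]$. Apply Lemma 4 to its right derivative, whose value at $\gamma_j$ we call $\xi_j$. Except with probability $2/(\sigma\lambda)$, we obtain for all $s$ and $x$

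$$\Psi(x)+sx_j\ge\Phi(\gamma_j+s)\ge\Phi(\gamma_j)+s\xi_j-\tfrac12\lambda s^2 .$$

The choice $s=(\xi_j-x_j)/\lambda$ gives

$$(x_j-\xi_j)^2\le2\lambda\,(\Psi(x)-\min\Psi).\tag{13}$$

Since $2m/(\sigma\lambda)\le\delta/6$, with probability at least $1-\delta$ we have (12), and also (13) for all $j\ge1$. Assume this from now on.

If (P) is infeasible, then $W(b)=B+1$, while $W(F(x))\le B$ for each $x$. By (12), $F(x)-b\ge1/\lambda>1/\kappa$.

If (P) is feasible, then $W(b)=v$. For $0\le\zeta\le1/\kappa$, (12) gives $W(b-\zeta)\le v+\lambda\zeta<B+1$, which implies (C2). It also gives $f(x)\ge v-\lambda(F(x)-b)^+$ on the cube. Hence $\min\Psi=v$, and by (13) any optimum $x^*$ has $x_j^*=\xi_j$ for $j\ge1$. Put

$$\Gamma=f(x)-v+2\lambda(F(x)-b)^+ .$$

Then $|f(x)-v|\le\Gamma$, and $(x_j-x_j^*)^2\le2\lambda\Gamma$ for $j\ge1$. The definition of $f$, together with $|x_0-x_0^*|\le1$, gives

$$|x_0-x_0^*|\le\min(1,\Gamma)+\tfrac m2\sqrt{2\lambda\Gamma}\le\sqrt\Gamma+\tfrac m2\sqrt{2\lambda\Gamma}.$$

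Thus $(x_0-x_0^*)^2\le(2+m^2\lambda)\Gamma\le\kappa\Gamma$. Since $2\lambda\le\kappa$, (C1) follows. Q.E.D.

**Theorem 3:** Let a reversed program with bounded variables and rational data be given as in section II, with a layout of width at most $w$. Let $\gamma_1,\dots,\gamma_m,b$ be independent random variables in $[-\frac12,\frac12]$ with densities at most $1/\sigma$, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for all tolerances $\varepsilon=\frac12,\frac14,\dots$

The algorithm returns an $\varepsilon$-solution of R$(\gamma,b)$, or correctly declares it infeasible, after $O\big(\log\frac{n\Lambda}{\sigma\delta\varepsilon}\big)$ iterations and

$$\left(\frac{n\Lambda}{\sigma\delta}\right)^{O(w)}\left(S+\log\frac1\varepsilon\right)^{O(1)}$$

bit operations. The implied constants are absolute, and the algorithm needs no knowledge of $\sigma$ or $\delta$.

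**Proof:** The event of Lemma 5 does not depend on $\varepsilon$. On it, $\kappa$, $H$ and $B$ are bounded by fixed powers of $n\Lambda/(\sigma\delta)$. Theorem 2 bounds all $K_q$ and the number of iterations, and (9) bounds the cost of each. Q.E.D.

**Remark 3:** One may take $b$ uniform on $[0,\sigma]$, with $\sigma\le\frac12$. The perturbation then only loosens the constraints, so a feasible program stays feasible.

## VI. SPECIAL CASES

**1. Bounded treewidth.** Form a graph whose vertices are the variables and the posynomials. For every term, make its variables and its posynomial pairwise adjacent. Suppose that this graph has treewidth $\omega$. For fixed $\omega$, a tree decomposition with bags of at most $\omega+1$ vertices is found in linear time [4]. By duplicating bags its degree can be made at most three.

Place each term at a bag containing its clique, and each variable at a bag containing it. A variable or posynomial that occurs on both sides of an edge belongs to the bags at both ends. The layout therefore has width at most $\omega+1$. For fixed $\omega$, Theorem 3 gives a bound polynomial in $S$, $\Lambda$, $1/\sigma$, $1/\delta$ and $\log(1/\varepsilon)$. The number of reversed constraints is unrestricted, and a single posynomial may involve all the variables.

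**2. Reversed terms of bounded rank.** If the exponent vectors of the terms of the reversed constraints span a space of dimension at most $w$, a single node is a layout of width at most $w$. The objective and the prototype constraints are then arbitrary. The two cases can be combined: dense blocks of this kind may be placed at the nodes of a tree, provided conditions (b) and (c) of the definition hold.

## VII. EXAMPLE

The following variant of the usual subset sum reduction (compare [3]) shows that both parts of the perturbation are needed. Let $d_1,\dots,d_N$ be positive integers with sum $d$. It is NP-complete to decide whether $\sum\pm d_j=0$ for some choice of signs. Take variables $t_1,\dots,t_N$ and $t'_1,\dots,t'_{N-1}$ in $[e^{-1},e]$, put $t'_0=t'_N=1$, and write

$$u_j=t'_j\,(t'_{j-1})^{-1}\,t_j^{-d_j/d}.$$

Consider

$$\min\ \sum_{j=1}^N\big(t_j+t_j^{-1}+u_j+u_j^{-1}\big)\quad\text{subject to}\quad\tfrac25\big(t_j+t_j^{-1}\big)\ge1,\quad j=1,\dots,N .$$

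Here $\Lambda\le6$. A path whose $j$th node carries the terms and variables of index $j$ is a layout of width 1.

Let $\gamma=0$ and $|b|\le\frac1{10}$, and define $\xi>0$ by $2\cosh\xi=\frac52(1-b)$. Then $0.49<\xi<0.85$ and $2\sinh\xi>1$. On the feasible set the objective is at least $g^*=N(2\cosh\xi+2)\le5N$. If suitable signs exist, $g^*$ is attained with $\log t_j=\pm\xi$ and $u_j=1$.

Conversely, let a feasible point have value at most $g^*+\chi$, where $\chi=(5Nd)^{-2}$. Then $\xi\le|\log t_j|\le\xi+\chi$ and $|\log u_j|\le\sqrt\chi$. Since $\sum_j\log u_j=-\sum_j(d_j/d)\log t_j$, the signs of the $\log t_j$ satisfy

$$\Big|\sum_j\pm d_j\Big|\le\frac d\xi\,(N\sqrt\chi+\chi)<1 .$$

This integer is therefore zero. So an $\varepsilon$-solution with $\varepsilon\le\chi/(10N)$ reveals suitable signs whenever they exist, and it suffices to take $\log(1/\varepsilon)$ polynomial in the input length. In particular the unperturbed problem is NP-hard. Moreover:

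(a) Perturbing $b$ alone cannot give the bound of Theorem 3 unless NP = RP.

(b) If $|\gamma_j|\le\varepsilon/(8N)$ for all $j$, an $(\varepsilon/2)$-solution of R$(\gamma,b)$ is an $\varepsilon$-solution of R$(0,b)$. Hence $1/\sigma$ cannot be replaced by $\log(1/\sigma)$ in the bound unless NP = RP.

(c) Add the prototype constraints $\frac25(t_j+t_j^{-1})\le1$, $u_j\le1$ and $u_j^{-1}\le1$. The width is still 1, and for $b=0$ the program is feasible exactly when suitable signs exist. If $\gamma$ alone is perturbed, deciding feasibility thus remains NP-hard.

## VIII. CONCLUSIONS

The method converges to the global optimum of every feasible reversed program with bounded variables. After a random perturbation, with high probability, it also closes the gap between a feasible point and a lower bound at a geometric rate. The exponent in the cost of an iteration depends on the width of the layout, and not on the number of variables or reversed constraints.

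The time bound concerns the perturbed program, and it holds with high probability rather than in expectation. It is polynomial in $\Lambda$, hence in the size of the exponents and not in their binary length. We have not tried to make the constant in $O(w)$ small, and the method has not been tested numerically. We do not know whether a bound polynomial in the dimension holds when only the coefficients $c_i$ are perturbed.

## REFERENCES

[1] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing", *J. Comput. System Sci.* 74 (2008), 97–114.

[2] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization", *SIAM J. Comput.* 35 (2006), 855–881.

[3] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems", *SIAM J. Optim.* 28 (2018), 1121–1150.

[4] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth", *SIAM J. Comput.* 25 (1996), 1305–1317.

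[5] V. Chandrasekaran and P. Shah, "Relative entropy relaxations for signomial optimization", *SIAM J. Optim.* 26 (2016), 1147–1173.

[6] F. H. Clarke, "A new approach to Lagrange multipliers", *Math. Oper. Res.* 1 (1976), 165–174.

[7] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization", arXiv:2611.14282 (2026).

[8] W. H. Cunningham and J. Geelen, "On integer programming and the branch-width of the constraint matrix", *Proc. IPCO* (2007), 158–166.

[9] R. J. Duffin and E. L. Peterson, "Geometric programming with signomials", *J. Optim. Theory Appl.* 11 (1973), 3–35.

[10] J. E. Falk and R. M. Soland, "An algorithm for separable nonconvex programming problems", *Management Sci.* 15 (1969), 550–569.

[11] W. Gochet and Y. Smeers, "Branch and bound methods for reversed geometric programming", Onderzoeksrapport 7507. See also *Oper. Res.* 27 (1979), 982–996. The theorem number refers to the report.

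[12] R. Kannan and P. I. Barton, "The cluster problem in constrained global optimization", *J. Global Optim.* 69 (2017), 629–676.

[13] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization", *Proc. FOCS* (2007).

[14] C. D. Maranas and C. A. Floudas, "Global optimization in generalized geometric programming", *Comput. Chem. Eng.* 21 (1997), 351–369.

[15] C. Raphael, "Coarse-to-fine dynamic programming", *IEEE Trans. Pattern Anal. Mach. Intell.* 23 (2001), 1379–1390.

[16] H. S. Ryoo and N. V. Sahinidis, "A branch-and-reduce approach to global optimization", *J. Global Optim.* 8 (1996), 107–138.

[17] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[18] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *J. ACM* 51 (2004), 385–463.

[19] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming", *Math. Oper. Res.* 4 (1979), 425–430.

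[20] A. Wechsung, S. D. Schaber and P. I. Barton, "The cluster problem revisited", *J. Global Optim.* 58 (2014), 429–438.
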